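# An Integral Test for the Overshoot of Quantized Predictor Feedback with a Dwell Time on the Zoom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the overshoot caused by not knowing the size of the initial state, when a system with input delay is stabilized through a dynamic quantizer whose zoom must be held for at least $\tau$ time units. The plant is globally Lipschitz, grows in open loop at rate at most $a$, and admits a globally Lipschitz, exponentially stabilizing feedback. For a sufficiently fine quantizer and a decay rate $\sigma$ below a nominal one, we construct a switched predictor-feedback law under which a state of initial norm $s$ is bounded by $Cs\,g(s)e^{-\sigma t}$. Subject to monotonicity conditions, $g$ may be any function with $\int_0^\infty g(s)^{-1/\theta}ds/s<\infty$, where $\theta=(a+\sigma)\tau/\ln 2$. For linear plants with a real eigenvalue $a>0$ and a componentwise saturating quantizer, this condition is also necessary, for every positive delay and every causal controller with the same dwell time. Under additive disturbances of size $\delta$, we achieve input-to-state stability with gain $C\delta(1+|\ln\delta|)^\beta$ for every $\beta>a\tau/\ln 2$. In the same linear setting, this threshold is exact and is not attained.

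## 1. Introduction

Predictor feedback compensates arbitrarily long input delays in nonlinear systems (Krstic, 2010). When measurements are quantized, global stabilization also requires adjusting the quantizer's range to a state of unknown size. An unstable plant keeps growing during this adjustment. It is therefore of interest to know how much of the resulting transient is unavoidable.

Zooming quantizers are introduced in Brockett and Liberzon (2000) and Liberzon (2003). They are combined with predictor feedback by Koudohode and Bekiaris-Liberis (2024) for linear systems and by Koudohode and Bekiaris-Liberis (2025) for globally Lipschitz systems. The latter paper, which is our starting point, bounds a state of initial norm $s$ by a multiple of $s^{2+\sigma/L}e^{-\sigma t}$, where $L$ is the Lipschitz constant. (Evaluation at $t=0$ shows that this must be read as a bound for $s$ away from zero.) For delay-free systems, input-to-state stability (ISS) with nonlinear gains is established by Liberzon and Nešić (2007), Kameneva and Nešić (2010), Sharon and Liberzon (2012), and Zamani and Yang (2026). Martins (2006) proves that a linear gain is impossible for unstable discrete-time linear plants if the feedback can produce only finitely many inputs over each finite horizon. To our knowledge, neither the smallest overshoot nor the smallest gain achievable with a zooming quantizer has been identified.

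In this paper, we characterize the achievable overshoots by an integral test. The test is sufficient for the globally Lipschitz class, given a fine enough quantizer. It is necessary for linear plants with a real dominant unstable mode and componentwise saturating quantizers. In that case the bound
$$Cs\,\Lambda^{\theta}(\ln\Lambda)^{\beta}e^{-\sigma t},\qquad \Lambda=e+|\ln s|,\qquad \theta=\frac{(a+\sigma)\tau}{\ln 2},$$
is achievable exactly when $\beta>\theta$. The exponent $\theta$ depends neither on the resolution nor on the length of the delay, yet the lower bound fails when the delay is zero. We also show that, in the same setting, robustness to disturbances forces a strictly larger exponent in the gain than the test alone would suggest.

The design replaces zooming out by a search for the logarithm of the state's norm. We borrow the link between unbounded search and Kraft's inequality from Bentley and Yao (1976) and Beigel (1990), and the search tree from Gilbert and Moore (1959). The rechecking of interval endpoints in Section 4 comes from noisy search (Feige et al., 1994). The classical lower bounds do not apply directly here, because the controller observes the quantizer continuously and can learn the state exactly by steering it across a threshold. Our main step is to show that any positive delay makes such steering too slow to change the test.

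Section 2 describes the system and the control law. Section 3 proves both directions of the test, Section 4 treats disturbances, and Section 5 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm and for the length of an interval, $\|\cdot\|_\infty$ for the essential supremum norm, and $\|(X,u)\|=|X|+\|u\|_\infty$. The letter $C$ denotes constants that may change from line to line. They never depend on time, the initial condition, or the disturbance.

## 2. Problem Formulation and Control Design

### 2.1 Nonlinear Systems With Input Delay

For $D>0$, $X\in\mathbb R^n$, and a scalar input $U$, we consider
$$\dot X(t)=f(X(t),u(0,t))+d(t),\qquad u_t=u_x,\qquad u(D,t)=U(t),\tag{1}$$
so that $u(x,t)=U(t+x-D)$ for $x\in[0,D]$. The initial data are $X_0\in\mathbb R^n$ and $u_0\in L^\infty([0,D];\mathbb R)$. We set
$$N(t)=\|(X(t),u(\cdot,t))\|,\qquad N_0=N(0),\qquad \delta=\|d\|_\infty.$$
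Our assumptions are those of Koudohode and Bekiaris-Liberis (2025).

**Assumption 1.** The map $f$ is $C^1$, $f(0,0)=0$, and $|f(X,u)-f(X',u')|\le L|X-X'|+L|u-u'|$.

**Assumption 2.** There is a $C^1$ function $\kappa$, with $\kappa(0)=0$ and global Lipschitz constant $\kappa_0$, such that $\dot X=f(X,\kappa(X))$ is globally exponentially stable.

**Remark 1.** By Khalil (2002, Theorem 4.14), the nominal closed loop has a Lyapunov function $V$ comparable to $|X|^2$, with $\dot V\le-|X|^2/C$ and $|\nabla V|\le C|X|$. Differentiating $\sqrt V$ gives $b,\sigma_0>0$ such that solutions of $\dot Z=f(Z,\kappa(Z))+w$ satisfy
$$|Z(t)|\le be^{-\sigma_0(t-t_0)}|Z(t_0)|+b\int_{t_0}^te^{-\sigma_0(t-t')}|w(t')|\,dt'.\tag{2}$$

We also fix $a>0$ and $K\ge1$ such that solutions of $\dot X=f(X,0)+d$ satisfy
$$|X(t)|\le Ke^{at}(|X(0)|+\delta).\tag{3}$$
One can always take $a=L$. For an exponentially unstable linear plant whose rightmost eigenvalues are semisimple, one can take their real part.

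### 2.2 Quantizers and Admissible Controllers

The measurements are $q_{1\mu}(X)=\mu q_1(X/\mu)$ and $q_{2\mu}(u)=\mu q_2(u/\mu)$, where $\mu>0$ is the zoom. The maps $q_1,q_2$ are locally Lipschitz. For some $M>\Delta>0$ and $0<\hat M<M$, they satisfy the following.

- **P1:** $\|(X,u)\|\le M$ implies $\|(q_1(X)-X,q_2(u)-u)\|\le\Delta$.
- **P2:** $\|(X,u)\|>M$ implies $\|(q_1(X),q_2(u))\|>M-\Delta$.
- **P3:** $\|(X,u)\|\le\hat M$ implies $q_1(X)=0$ and $q_2(u)=0$.

We call $q_1$ *componentwise saturating* if, for some $M_s>0$, its $i$th component depends only on $X_i$ and is constant on each of $(-\infty,-M_s]$ and $[M_s,\infty)$. We call $q_1(X(t)/\mu(t))$ the *reading* at time $t$.

A controller is *admissible* if it produces, for each initial condition and disturbance, a locally bounded measurable $U$ and a zoom $\mu$ with two properties.

- **Dwell time:** $\mu$ is right-continuous and piecewise constant, and its maximal intervals of constancy have length at least $\tau$.
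- **Causality:** two solutions with the same $u_0$ and the same readings on $[0,t)$ have the same $U$ on $[0,t)$ and the same $\mu$ on $[0,t]$.

Such a controller may have unlimited memory, know the quantizer and the exact actuator state, and choose its switching times by feedback.

A *profile* is a function $g:(0,\infty)\to[1,\infty)$ that is nonincreasing on $(0,1]$, nondecreasing on $[1,\infty)$, and satisfies $sg(s)\le Cs'g(s')$ for $s\le s'$. The integral test is
$$\int_0^\infty g(s)^{-1/\theta}\,\frac{ds}{s}<\infty,\qquad \theta=\frac{(a+\sigma)\tau}{\ln2}.\tag{4}$$

### 2.3 Predictor-Feedback Law With Scale Search

Fix $\sigma\in(0,\sigma_0)$ and a profile satisfying (4). With $M_5=\kappa_0\max\{1,LD\}e^{LD}$, we require
$$\frac M\Delta>2+M_5e^{\sigma(D+\tau)}\left(1+\frac{(1+\kappa_0)bL}{\sigma_0-\sigma}\right).\tag{5}$$

**Probes.** The controller starts with $\mu=1$ and keeps $U=0$ until the search ends. At the times $D+j\tau$, $j=1,2,\dots$, it *probes* a level $y$ by setting $\mu=e^y$. The answer is *low* if the reading at that instant is zero, and *high* otherwise. Put $z=\ln|X|$ and $c_0=\max\{|\ln M|,|\ln\hat M|\}$. By P2 and P3,
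$$\text{low}\ \Rightarrow\ z\le y+c_0,\qquad\text{high}\ \Rightarrow\ z\ge y-c_0.\tag{6}$$

The controller keeps a closed interval $I$, the *bracket*, which is initially $\mathbb R$. A low answer sets its upper endpoint to $y$, and a high answer sets its lower endpoint to $y$. After each probe, both endpoints are then moved outward by $c=1+c_0+(L+1)\tau$.

Call a time interval within the search *regular* if $u=0$, $X\neq0$, and $|X|\ge\delta$ on it. There $|\dot z|\le L+1$, so (6) gives the following property.

**(E)** An endpoint set during a regular interval remains a valid bound on $z$ for the rest of that interval.

**Stage 1.** Let $\psi(y)=g(e^y)^{-1/\theta}$, which is integrable by (4). For $i\in\mathbb Z$, put $y_i=\operatorname{sgn}(i)(2^{|i|}-1)$ and $H_i=[y_i,y_{i+1}]$, so that $2^{|i|-1}\le|H_i|\le2^{|i|}$. Define
$$\omega_i=c_\omega\Big(2^{-|i|}+2^{|i|}\max_{H_{i-1}\cup H_i\cup H_{i+1}}\psi\Big),\qquad \alpha_i=\frac{\omega_i}2+\sum_{l<i}\omega_l.\tag{7}$$
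For $|i|\ge3$, the maximum in (7) is at most the mean of $\psi$ over $H_{i-2\operatorname{sgn}i}$. The weights are therefore summable, and we choose $c_\omega$ so that $\sum_i\omega_i=1$.

Initially all indices are retained. While more than one remains, take the smallest half-open dyadic interval containing their points $\alpha_i$. Its two halves split the retained blocks $H_i$ into a lower and an upper group. Probe the common endpoint of the two groups. Retain the lower group after a low answer and the upper group after a high answer.

**Stage 2.** Once a single index remains, probe the midpoint of $I$ as long as $|I|>5c$.

**Zooming in.** Let $t_*$ be the time at which the next probe would occur. Put $\mu_*=e^{\max I}/\rho$, with $\rho$ from Lemma 1 below. For $t\ge t_*$, apply
$$\mu(t)=\mu_*e^{-\sigma\tau\lfloor(t-t_*)/\tau\rfloor},\qquad U(t)=\operatorname{sat}_{M\mu(t)}\kappa(P_\mu(t)),\tag{8}$$
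where $\operatorname{sat}_{M\mu}$ clips to $[-M\mu,M\mu]$, $P_\mu=p_\mu(D)$, and
$$p_\mu(x)=q_{1\mu}(X)+\int_0^xf\big(p_\mu(x'),q_{2\mu}(u(x'))\big)\,dx'.\tag{9}$$
This is the quantized predictor of Koudohode and Bekiaris-Liberis (2025). The clipping is never active when $d=0$.

## 3. Overshoot Under State Quantization

**Theorem 1.** *Let $d=0$, let Assumptions 1 and 2 hold, and let $\sigma\in(0,\sigma_0)$ satisfy (5). For every profile satisfying (4), the controller of Section 2.3 is admissible. The closed loop has a unique solution for every initial condition, and*
$$N(t)\le CN_0\,g(N_0)\,e^{-\sigma t},\qquad t\ge0,\tag{10}$$
*where the right-hand side is zero if $N_0=0$.*

**Theorem 2.** *Let $d=0$, $D>0$, and $f(X,u)=AX+Bu$, where $Av=av$ for some $a>0$ and some real unit vector $v$. Let $q_1$ be componentwise saturating, $\sigma\ge0$, and $g$ a profile. Suppose that an admissible controller achieves*
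$$|X(t)|\le Cs\,g(s)\,e^{-\sigma t},\qquad t\ge0,\tag{11}$$
*for all initial data $X_0=sv$, $s>0$, $u_0=0$. Then (4) holds.*

The test is thus exact whenever both theorems apply with the same $a$. The plant $\dot X=LX+LU(t-D)$ shows that, with $a=L$, it is exact for the class defined by Assumptions 1 and 2. Running the design with $a\tau/\ln2$ in place of $\theta$ gives, by the same proof, the peak bound $N(t)\le CN_0g(N_0)$. This matches Theorem 2 with $\sigma=0$.

Theorem 1 follows from two lemmas. The first allows a disturbance, for later use.

**Lemma 1.** *Under (5), there is $\rho\in(0,M-2\Delta]$ with the following property. Suppose that $u(\cdot,t_*)=0$, and put $\bar\mu(t)=\mu_*e^{-\sigma(t-t_*)}$. The system (1), (8), (9) has a unique solution for $t\ge t_*$. If $|X(t_*)|\le\rho\mu_*$ and $\delta\le\rho\bar\mu(T)$, then*
$$N(t)\le(M-2\Delta)\bar\mu(t),\qquad t_*\le t\le T.$$

*Proof.* On an interval shorter than $D$ on which $\mu$ is constant, $X$ is determined by earlier inputs, and (8) is a fixed-point equation for $U$. The clipping bounds $U$. By Gronwall's lemma, the right-hand side is Lipschitz with respect to the $L^1$ norm of $U$, so it is a contraction in the supremum norm on short intervals of uniform length. This gives a unique global solution, with $U$ continuous between switching times.

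Let $Z(t)=X(t+D)$, $\varepsilon=M_5e^{\sigma\tau}\Delta$, and $\varepsilon'=bL\varepsilon/(\sigma_0-\sigma)$. In this proof $C$ is independent of $\rho$. Note that $\bar\mu\le\mu\le e^{\sigma\tau}\bar\mu$. Whenever $t\le T$ and $N(t)\le M\mu(t)$, P1 and Gronwall's lemma give
$$|\kappa(P_\mu)-\kappa(Z)|\le M_5\Delta\mu+\kappa_0De^{LD}\delta\le(\varepsilon+C\rho)\bar\mu.$$

Let $\bar t\le T$ be maximal such that $N\le M\mu$ and $|\kappa(P_\mu)|\le M\mu$ on $[t_*,\bar t)$. On that interval, $\dot Z=f(Z,\kappa(Z))+w$ with $|w|\le(L\varepsilon+C\rho)\bar\mu$. Also $|X|\le C\rho\mu_*$ on $[t_*,t_*+D]$. Thus (2) yields
$$|Z|\le(\varepsilon'+C\rho)\bar\mu,\qquad|\kappa(P_\mu)|\le(\kappa_0\varepsilon'+\varepsilon+C\rho)\bar\mu.\tag{12}$$
Consequently, on $[t_*,\bar t\,]$,
$$N\le e^{\sigma D}\big((1+\kappa_0)\varepsilon'+\varepsilon+C\rho\big)\bar\mu\le(M-2\Delta)\bar\mu,$$
where the last inequality holds for small $\rho$ by (5). Hence P1 applies at $\bar t$, and (12) holds there too. If $\bar t<T$, right-continuity of $P_\mu$ and $\mu$ extends both defining inequalities beyond $\bar t$, a contradiction. ∎

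**Lemma 2.** *Let $d=0$ and $X(D)\ne0$, and put $\zeta=z(D)-LD$. The search ends, with*
$$t_*\le\tau\log_2\frac1{\psi(\zeta)}+C,\qquad e^{-5c}\rho\mu_*\le|X(t_*)|\le\rho\mu_*.$$

*Proof.* The search is regular from time $D$ on, so the bracket contains $z$ by (E). After $j\ge1$ probes of Stage 1, the bracket lies within distance $cj$ of the union of the retained blocks. Since $|\dot z|\le L$, the point $\zeta$ lies within distance $Cj$ of that union.

After $j$ probes, the retained points $\alpha_i$ lie in an interval of length at most $2^{-j}$. Each $\alpha_i$ is more than $\omega_i/2$ away from all the others. If Stage 1 is unfinished, every retained index therefore satisfies $\omega_i<2^{1-j}$, and so $|i|\ge j-C$ by (7). This forces $|\zeta|\ge2^{j-C}-Cj$, so Stage 1 ends.

Suppose that it ends after $j_1$ probes with index $i$. The preceding argument, applied after $j_1-1$ probes, gives
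$$j_1\le2+\log_2(1/\omega_i)\le|i|+C.\tag{13}$$
Thus $\operatorname{dist}(\zeta,H_i)\le C(1+|i|)$. If $|i|$ exceeds a fixed constant, then $\zeta\in H_{i-1}\cup H_i\cup H_{i+1}$, and hence $\omega_i\ge c_\omega2^{|i|}\psi(\zeta)$. By (13),
$$j_1+|i|\le\log_2(1/\psi(\zeta))+C.\tag{14}$$
For the remaining indices, (14) follows from (13) and $\psi\le1$.

Stage 2 starts with $|I|\le2^{|i|}+2cj_1\le C2^{|i|}$. Each of its probes halves $|I|-4c$, so it takes at most $|i|+C$ probes. Together with (14), this bounds $t_*$. The bounds on $|X(t_*)|$ follow from $z(t_*)\in I$ and $|I|\le5c$. ∎

*Proof of Theorem 1.* Admissibility and well-posedness follow from the construction and Lemma 1. On $[0,D]$, Gronwall's lemma gives $N(t)\le e^{LD}N_0$. If $X(D)=0$, all answers are low, Stage 1 never ends, and the state stays at zero.

Otherwise $e^\zeta\le N_0$, and Lemma 2 gives
$$e^{(a+\sigma)t_*}\le C\psi(\zeta)^{-\theta}=Cg(e^\zeta).$$
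On $[D,t_*]$ we have $N(t)\le Ce^{\zeta+at}$ by (3). For $t\ge t_*$, Lemmas 1 and 2 give $N(t)\le C|X(t_*)|e^{-\sigma(t-t_*)}$. In both cases,
$$N(t)e^{\sigma t}\le Ce^\zeta e^{(a+\sigma)t_*}\le Ce^\zeta g(e^\zeta)\le CN_0g(N_0).\qquad∎$$

We turn to Theorem 2. For $k\in\mathbb R$, the solution starting from $(e^kv,0)$ has the form
$$X^k(t)=e^{k+at}v+\xi^k(t),\tag{15}$$
where $\xi^k(t)$ depends only on its input on $[0,t-D)$. Denote its zoom by $\mu^k$. Let $\eta=\frac12\min\{|v_i|:v_i\ne0\}$, and choose $c_1>0$ with $2e^{-c_1}\le\hat M$ and $\eta e^{c_1}\ge M_s$. We say that $k$ *survives until* $T$ if, for all $t\in[0,T)$,
$$\text{(i)}\ \ |\xi^k(t)|\le\eta e^{k+at},\qquad\qquad\text{(ii)}\ \ |k+at-\ln\mu^k(t)|\ge c_1.$$

The *side* of a survivor is $0$ when $k+at<\ln\mu^k(t)$, and $1$ otherwise. On side $0$ the reading is zero. On side $1$, the components with $v_i\ne0$ are saturated with the sign of $v_i$, and the others satisfy $X_i^k=\xi_i^k$. The reading is therefore determined by the side, $\xi^k(t)$, and $\mu^k(t)$.

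By (ii), the side is constant on each interval of constancy of $\mu^k$. Listing the sides on those maximal intervals that meet $[0,T)$ gives a binary *word*, of length at most $1+T/\tau$.

**Lemma 3.** *Let $k<k'$ survive until $T$. Either they have the same word and the same readings on $[0,T)$, or their words differ at a position present in both. In the latter case, $k$ has $0$ and $k'$ has $1$ at the first such position.*

*Proof.* Let $\bar t\le T$ be maximal such that readings and sides agree on $[0,\bar t)$. If $\bar t=T$, the zooms agree by causality, and so do the words.

Suppose that $\bar t<T$. The zooms agree on $[0,\bar t\,]$, and hence slightly beyond $\bar t$. Moreover, $\xi^k=\xi^{k'}$ on $[0,\bar t+D]$. If the sides agreed at $\bar t$, both sides and readings would agree beyond $\bar t$. So the sides differ at $\bar t$, which must then begin a new interval of constancy. Since $k<k'$, it is $k$ that is on side $0$. ∎

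Put $h=\min\{D,\tau\}$, $\lambda=(a+\sigma)\tau$, and $c_2=1+(\ln2)/\lambda$. A *cell of generation* $m\ge0$ is a maximal nonempty set of survivors until $mh$ that have the same word. For an interval $S\subset\mathbb R$, let $n_m(S)$ be the number of such cells that meet $S$.

**Lemma 4.** *Let $\ell\ge0$, and suppose that $|X^k(t)|\le e^{\lambda\ell+k-\sigma t}$ for all $k\in S$ and $t\ge0$. Then, with $C$ independent of $S$ and $\ell$,*
$$|S|\le C\sum_{0\le mh/\tau\le\ell+c_2}n_m(S)\Big(1+\ell+c_2-\frac{mh}\tau\Big).\tag{16}$$

*Proof.* Suppose that $k\in S$ survives until $T>\tau$. Letting $t\uparrow T$ in $\frac12e^{k+at}\le|X^k(t)|\le e^{\lambda\ell+k-\sigma t}$ gives $T/\tau\le\ell+c_2$. Thus every $k\in S$ survives until $mh$, but not until $(m+1)h$, for some $m$ in the range of the sum.

Fix such an $m$ and a cell $\Gamma$ of generation $m$. By Lemma 3 and causality, its members share the zoom value at $mh$ and the input on $[0,mh)$. Since $h\le D$, they also share the function $\xi$ throughout $[mh,(m+1)h]$. We cover the members of $\Gamma\cap S$ that fail during this time.

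Suppose first that $k$ violates (i) at a time $t\in[mh,(m+1)h)$. For every $k'\in\Gamma\cap S$,
$$\eta e^{k+at}<|\xi(t)|\le e^{k'+at}+|X^{k'}(t)|\le e^{k'+at}\big(1+e^{\lambda(\ell-mh/\tau)}\big).$$
These $k$ therefore form a set of diameter at most $C(1+\ell+c_2-mh/\tau)$.

Suppose next that $k$ violates only (ii), and let $t_k$ be the infimum of the times of violation. By right-continuity,
$$|k+at_k-\ln\mu^k(t_k)|\le c_1.\tag{17}$$
If $\mu^k$ does not jump in $(mh,t_k]$, then $\mu^k(t_k)$ is the common value at $mh$. Otherwise it jumps exactly once, at some $T_k$. Since $h\le\tau$, the preceding interval of constancy began before $mh$, so the word of $k$ until $T_k$ is still that of $\Gamma$. For two such members with $T_k\le T_{k'}$, Lemma 3 and causality show that their zooms agree on $[0,T_k]$. They thus jump at the same time to the same value.

Hence $\mu^k(t_k)$ takes at most two values. By (17), these $k$ lie in two intervals of length $2c_1+ah$. Summing over cells and generations proves (16). ∎

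*Proof of Theorem 2.* Let $C_0\ge1$ be a constant for which (11) holds, and put $\ell(k)=\lceil\lambda^{-1}\ln(C_0g(e^k))\rceil$. By monotonicity of $g$, the sets
$$S_\ell^\pm=\{k:\ \pm k>0,\ \ell(k)=\ell\},\qquad\ell=0,1,\dots,$$
are disjoint intervals. Each satisfies the hypothesis of Lemma 4.

To a word, associate the dyadic subinterval of $[0,1)$ whose binary expansions begin with it. Let $W(S)$ be the measure of the union of these subintervals over all cells, of all generations, that are contained in $S$.

Two cells contained in disjoint intervals have disjoint dyadic intervals, by Lemma 3 applied at the earlier of their generations. This gives the Kraft inequality
$$\sum_{\ell,\pm}W(S_\ell^\pm)\le1.\tag{18}$$

Lemma 3 also shows that cells of one generation do not interlace and have disjoint dyadic intervals. At most two of them meet $S$ without being contained in it. The bound on word lengths therefore gives
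$$n_m(S)\le2+2^{1+mh/\tau}W(S).$$
Substituting in (16) and summing, we obtain
$$|S_\ell^\pm|\le C(1+\ell)^2+C2^\ell W(S_\ell^\pm).$$
By (18),
$$\int_{\mathbb R}2^{-\ell(k)}\,dk=\sum_{\ell,\pm}2^{-\ell}|S_\ell^\pm|<\infty.$$
Since $2^{-\ell(k)}\ge\frac12(C_0g(e^k))^{-1/\theta}$, condition (4) follows. ∎

**Remark 2.** Theorem 2 is false for $D=0$. Take $\dot X=aX+U$ and a nondecreasing saturating $q_1$ with zero set $[-\hat M,\hat M]$. Let $g$ be any profile with $g(s)\to\infty$ as $s\to0$, however slowly. Choose $\mu_j\downarrow0$ so that $g(s)\ge e^{\lambda(j+2)}$ for $s\le\hat M\mu_j$.

Use $\mu_j$ on $[j\tau,(j+1)\tau)$, with $U=0$, until the first $j$ for which the reading at $j\tau$ is nonzero. Then apply $U=-\operatorname{sgn}(X)/((j+1)\tau-t)$ until the reading vanishes, which happens at some $t'<(j+1)\tau$. Now $X(t')=\pm\hat M\mu_j$ is known exactly, and the input $U=-(a+\sigma)X(t')e^{-\sigma(t-t')}$ makes $X$ decay at rate $\sigma$.

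Thus $|X(t)|\le|X_0|e^{\lambda(j+1)-\sigma t}$. If $j\ge1$, then $|X_0|\le\hat M\mu_{j-1}$, so (11) holds. This construction stops a large input at the instant of detection, which a positive delay prevents.

## 4. Extension to Disturbances

A disturbance can invalidate the bracket during the search, or push the state out of range afterwards. We therefore use a controller that operates in cycles.

Each cycle sets $U=0$, holds the zoom for $D+\tau$ time units, and then probes every $\tau$ time units. Its *search period* runs from $D$ time units after the start of the cycle until $t_*$. Fix an integer $r\ge1$. The search consists of *passes*, each starting with $I=\mathbb R$ and updating $I$ as in Section 2.3.

1. Probe $0$. Then probe $\pm2^r,\pm2^{2r},\dots$, with the plus sign if the first answer was high, until the answer changes.
2. Perform rounds of $r+2$ probes. A round has $r$ midpoint probes, then a check at $\max I+c$ that must be low, then a check at $\min I-c$ that must be high. A failed check starts a new pass. The search ends after the first successful round that leaves $|I|\le22c$.

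The controller then applies (8), with $t_*$ and $\mu_*$ defined as before. An *alarm* occurs if $|q_1(X/\mu)|>M-\Delta$ at one of the times $t_*+j\tau$, $j\ge0$. An alarm starts a new cycle. This controller is admissible, and the closed loop is well posed by Lemma 1.

Write $\gamma_\beta(s)=s(1+|\ln s|)^\beta$, with $\gamma_\beta(0)=0$, and $\theta_0=a\tau/\ln2$.

**Theorem 3.** *(a) Let Assumptions 1 and 2 hold, and let $\sigma\in(0,\sigma_0)$ satisfy (5). With $\nu=1+3/r$, the controller above achieves, for all initial data and all bounded $d$,*
$$N(t)\le C\gamma_{\nu\theta}(N_0)\,e^{-\sigma t}+C\gamma_{\nu\theta_0}(\delta),\qquad t\ge0.\tag{19}$$

*(b) Let the plant, delay, and quantizer be as in Theorem 2. Suppose that an admissible controller gives $\sup_t|X(t)|\le\gamma(\delta)<\infty$ for zero initial data, every $\delta>0$, and all $\|d\|_\infty\le\delta$. Then there is $\beta>\theta_0$ such that $\gamma(\delta)>\delta|\ln\delta|^\beta$ for arbitrarily small $\delta$.*

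When both parts apply with the same $a$, a gain $C\gamma_\beta$ is achievable exactly when $\beta>\theta_0$. Part (b) also excludes every gain of the form $\delta|\ln\delta|^{\theta_0+o(1)}$ as $\delta\to0$, although some such functions are achievable as peak bounds without disturbances. Part (a) uses one more lemma.

**Lemma 5.** *Every regular interval $[t',t'']$ within a search period satisfies*
$$t''-t'\le\nu\tau\log_2(1+|z(t')|)+C.$$

*Proof.* We first show that, whatever the answers, every point $y$ of the bracket after $j$ probes of a pass satisfies
$$j\le\nu\log_2(1+|y|)+C.\tag{20}$$
Suppose that $i$ of these probes belong to step 1. If step 1 is complete, it leaves $|I|\le2^{r(i-1)}+3c$. A round replaces $|I|$ by at most $2^{-r}|I|+10c$, so there are at most $i$ rounds. In every case, $j\le(r+3)i$. This proves (20) for $i\le2$.

For $i\ge3$, step 1 puts the bracket at distance at least $2^{r(i-2)}-2c$ from zero. Each later probe moves an endpoint outward by at most $2c$. Hence $|y|\ge2^{r(i-2)}-Ci$, which gives $ri\le\log_2(1+|y|)+C$ and proves (20).

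Now assume that $[t',t'']$ contains more than $r+3$ probes, since otherwise the claim is immediate. Within the first $r+3$ of them, either a new pass starts, or a moment is reached at which every finite endpoint has been set in $[t',t'']$. Indeed, in step 1 an unchanged answer resets the only finite endpoint, and a changed answer starts step 2. In step 2, any $r+2$ consecutive probes include both checks.

From that moment on, the bracket contains $z$ by (E), and no check fails, by (6). Applying (20) with $y=z(t'')$ and writing $T=t''-t'$, we get
$$T\le\nu\tau\log_2\big(1+|z(t')|+(L+1)T\big)+C.$$
If $(L+1)T\le1+|z(t')|$, the claim follows. Otherwise the same inequality gives $T\le C$. ∎

*Proof of Theorem 3(a).* Let $E(t)=\gamma_{\nu\theta}(N_0)e^{-\sigma t}+\gamma_{\nu\theta_0}(\delta)$. We use that $s\le Cs'$ implies $\gamma_\beta(s)\le C\gamma_\beta(s')$.

The last probe of a search is high, at a level within $22c$ of $\max I$. Hence
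$$\mu_*\le C|X(t_*-\tau)|.\tag{21}$$
If there is no alarm at $t_*+j\tau$, then $|X|\le M\mu$ at that time, by P2. The clipping and Gronwall's lemma then give
$$N(t)\le C(\bar\mu(t)+\delta),\qquad t_*+j\tau\le t\le t_*+(j+1)\tau.\tag{22}$$

We claim that $N(t_a)\le C\delta$ at every alarm time $t_a$. Suppose first that $[t_*-2\tau,t_*]$ is regular. The last two checks and (E) give $|X(t_*)|\le\rho\mu_*$. By P1, an alarm requires $|X|>(M-2\Delta)\mu$. Thus $t_a>t_*$, and Lemma 1 forces $\delta>\rho\bar\mu(t_a)$. The claim follows from (22).

If that interval is not regular, then $|X|\le\delta$ somewhere on it, and so $|X|\le C\delta$ throughout it. This settles the case $t_a=t_*$. It also gives $\mu_*\le C\delta$ by (21), so (22) settles the case $t_a>t_*$.

Every cycle after the first therefore has $N\le C\delta$ until its search period begins, with the same $C$ for all cycles. In the first cycle, $N\le C(N_0+\delta)$ on $[0,D]$.

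Next, let $t$ belong to a search period, with $|X(t)|>\delta$. Let $t'$ be the last earlier time in that period with $|X(t')|=\delta$, or the start of the period if there is none. Then $[t',t]$ is regular, and (3) gives $|X(t)|\le2Ke^{a(t-t')}|X(t')|$. There are two possibilities.

- If $|X(t')|\le C\delta$, Lemma 5 gives $|X(t)|\le C\gamma_{\nu\theta_0}(\delta)$.
- Otherwise $t'=D$ and $|X(D)|\le CN_0$. Lemma 5 then gives $|X(t)|e^{\sigma t}\le C\gamma_{\nu\theta}(N_0)$.

Hence $N\le CE$ during all search periods. By (21), $\bar\mu(t)\le CE(t)$ while zooming in, and (22) completes the proof. ∎

*Proof of Theorem 3(b).* All solutions with $u_0=0$ use the same zoom $\mu(0)$ on $[0,\tau)$. Starting from zero, apply $d^k(t)=\tau^{-1}e^{k+at}v$ on $[0,\tau)$, and $d^k=0$ afterwards. Then
$$X^k(t)=\min\{1,t/\tau\}\,e^{k+at}v+\xi^k(t).$$
Restrict to $k\le k_0$, where $k_0$ is so negative that $\|d^k\|_\infty\le1$ and $k+a\tau\le\ln\mu(0)-c_1$.

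Define survivors, words, and cells as before. On $[0,\tau)$, survivors are on side $0$ and have zero reading. From time $\tau$ on, (15) holds, and $|\xi^k|\le e^{k+at}+|X^k|$ holds at all times. The proofs of Lemmas 3 and 4 therefore apply to this family, with $\sigma=0$ and $\lambda=a\tau$.

Choose an integer $R\ge2$ with $(e^{a(R-1)\tau}-1)/a>\gamma(1)$. We claim that no word contains $R$ consecutive ones. Otherwise, some $k$ survives on side $1$ throughout $[t_1,t_2]$, where $t_1\ge\tau$ and $t_2=t_1+(R-1)\tau$. Add $v$ to its disturbance from time $t_1$ on. The new disturbance still has norm at most $1$.

As long as the input contributions agree, the new state for $t\ge t_1$ is
$$X^k(t)+\frac{e^{a(t-t_1)}-1}{a}\,v.$$
The extra term only pushes saturated components further into saturation, so it leaves the reading unchanged. As in Lemma 3, agreement of the readings up to a given time forces agreement of the zooms and input contributions slightly beyond it. The readings therefore agree up to $t_2$. By (i), the new state at $t_2$ has norm at least $(e^{a(R-1)\tau}-1)/a>\gamma(1)$, a contradiction.

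Splitting words into blocks of length $R$ now gives
$$n_m(S)\le C\chi^{mh/\tau},\qquad\chi=(2^R-1)^{1/R}\in(1,2).$$
Thus (16) becomes $|S|\le C\chi^\ell$.

Choose $\beta$ with $\theta_0<\beta<a\tau/\ln\chi$, and suppose that $\gamma(\delta)\le\delta|\ln\delta|^\beta$ for all small $\delta$. After decreasing $k_0$, we have $|X^k(t)|\le Ce^k|k|^\beta$. Lemma 4 then applies to $S=[-Y,k_0]$ with $\ell=(\beta\ln Y+C)/(a\tau)$, and gives
$$Y-|k_0|\le CY^{\beta\ln\chi/(a\tau)}.$$
The exponent is less than one, so this fails for large $Y$. ∎

## 5. Conclusions

For globally Lipschitz plants satisfying Assumption 2, with a sufficiently fine quantizer, a search over scales reduces the overshoot of quantized predictor feedback to a power of the logarithm of the initial norm. For linear plants with a real dominant unstable mode and componentwise saturating quantizers, the integral test is exact at every positive delay, and so is the threshold exponent for the disturbance gain. Our lower bounds do not cover individual nonlinear plants, and they do not give the exact exponent for linear plants whose dominant modes are all oscillatory. In the latter case, components of the state cross the quantizer's range without any input, which may reveal the scale faster.
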